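# Online Generalized Assignment with Demand Learning: Frequent Types Give a Ratio Near One, Even for Small Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online generalized assignment problem with $m$ item types arriving i.i.d. from a known distribution. Each type has an unknown demand distribution on $[0,1]$, and an item's demand is shown only after the item has been packed or rejected. Capacities lie between $2$ and $K$. Suppose that every type brings an expected total demand of at least $M\ge1$, where $M$ is known. We give an algorithm with competitive ratio
$$1-O\left(\sqrt{\frac{\ln(2mM)+\min\{K,M^{1/3}\}}{M}}\right).$$
The benchmark is the adaptive offline optimum, which knows the distributions and all arrivals but sees a demand only after packing the item. The guarantee holds for any number of bins, any nonnegative rewards and any demand distributions, both when overflow may never be risked and when an overflow closes the bin. Thus the ratio tends to one as $M/\ln(2m)\to\infty$, even at capacity 2. We also show that a loss of $\Omega(\sqrt{\ln m/M})$ is unavoidable for $m\ge 2$ once $M$ exceeds a constant multiple of $K+\ln m$. We make no claim about running time.

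## 1 Introduction

In the online generalized assignment problem (GAP), items arrive one by one, and each must at once be rejected or placed in a bin of limited capacity. A placement earns a reward that depends on the item and the bin. It also uses up capacity equal to the item's demand.

Li et al. [2023] introduced a version with demand learning. The arrival distribution of the types is known, their demand distributions are not, and a demand is seen only after the decision. For Bernoulli demands with means bounded away from zero, their guarantee with tuned parameters is
$$\Big(1-O\big((\ln (2m)/N)^{1/3}\big)\Big)\Big(1-\frac1{\sqrt{k+3}}\Big).$$
Here $N$ is the least expected number of arrivals of a type and $k$ is the least capacity. The first factor pays for learning. The second comes from the magician algorithm of Alaei [2014] and does not improve with more data. At $k=2$ it is about $0.55$. For other demand distributions they report experiments only.

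We ask whether an algorithm that starts with no knowledge of the demands can do almost as well as the best policy that knows their distributions. When bins are small, the usual linear program (LP) in the mean demands cannot answer this question. Take one bin of capacity 2 that may never risk overflow, and two plentiful types with reward 1. One has Bernoulli$(1/2)$ demand and the other has demand exactly $1/2$. The LP cannot tell them apart, yet packing only the first earns almost 4 and packing only the second earns at most 3. So the shapes of the distributions matter, and one must compete with a dynamic program whose state contains the loads of all bins.

**Contributions.** We answer the question positively when types are frequent. Let $M$ be a known lower bound on the expected total demand of each type. Throughout, demands lie in $[0,1]$, capacities are at least 2, and a bin is never used after an overflow.

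Theorem 4.6 proves the ratio stated in the abstract. It removes both the Bernoulli assumption and the magician factor, and its benchmark may even pack the items in any order. For bounded capacities it also improves the learning loss from a cube root to a square root.

Theorem 5.1 shows that a loss of $\Omega(\sqrt{\ln m/M})$ is necessary for one bin of integer capacity $K$, when $m\ge2$ and $M$ is at least a constant multiple of $K+\ln m$. In that range our loss is optimal up to a constant factor if $K=O(\ln m)$ and $M\le m^{O(1)}$.

One tool may be useful elsewhere. Li et al. run a magician designed for a pessimistic estimate, and they prove this sound for Bernoulli demands. We show how to run *any* policy designed for a pessimistic estimate, for any demand distributions. For any arrival process independent of the demands, $O(\ln(2m/\lambda)/(\lambda^2d))$ advance samples of each type of mean $d$ then preserve any competitive ratio up to an additive $O(\lambda)$ (Corollary 3.4).

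**Related work.** For known distributions, Alaei et al. [2013] obtain the ratio $1-1/\sqrt k$. Jiang et al. [2022] give tight guarantees for the $k$-unit problem, and Yoshinaga and Kawase [2023] allow hidden sizes to overflow the bin. Learning has been studied for bandits with knapsacks [Badanidiyuru et al., 2018] and for allocation from samples [Ghuge et al., 2025, Dughmi et al., 2026]. These guarantees approach one only as capacities grow.

Another line of work learns adaptive policies for monotone stochastic problems, including stochastic knapsack [Guo et al., 2021, Agarwal et al., 2024, Hu and Ghuge, 2026, Zhuo and Nagarajan, 2026]. It uses samples or repetitions of the whole instance, and its additive bounds grow polynomially with the number of random variables. Our guarantee is multiplicative, concerns a single run, and does not depend on the number of bins or items except through $M$.

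Several ingredients are borrowed. The pessimistic estimate follows Li et al. [2023] and Guo et al. [2019]. The independence of sequential ranks is classical [Rényi, 1962] and underlies conformal prediction [Vovk et al., 2005]. Hartline and Taggart [2019] use ranks to choose surrogate values in mechanism design. Our LP is an adaptive form of the configuration LP for GAP [Fleischer et al., 2011]. Letting each bin request items according to a single-bin policy is close to the method of Hong et al. [2022] for steady-state bin packing with known parameters. Our scheduler is a closed product-form network [Baskett et al., 1975, Kelly, 1979].

## 2 Preliminaries

There is a finite set $U$ of bins with capacities $2\le c_u\le K$, and a set $V$ of $m$ types. In each of $T$ periods one item arrives. Its type is $v$ with probability $p_v$, independently of the past. Its demand is drawn independently from an unknown distribution $D_v$ on $[0,1]$, with mean $d_v$ and tail $S_v(x)=\Pr[X>x]$. As in Li et al. [2023], the demand is shown after the decision even if the item is rejected.

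The algorithm knows $T$, the $p_v$, the capacities, the rewards $r_{uv}\ge0$, and a number $M$ with
$$1\le M\le\min_v\,p_vTd_v .$$
Li et al. assume a known lower bound $\underline d$ on the means. In their notation one may take $M=\underline dN$.

The *load* of a bin is the total demand packed into it. We fix either of two rules and apply it to both the algorithm and the benchmark.

- *Safe rule* [Alaei et al., 2013]. An item may be packed into $u$ only if the load is at most $c_u-1$. It earns $r_{uv}$.
- *Risky rule* [Dean et al., 2008]. An item may be packed into $u$ if the load is at most $c_u$. It earns $r_{uv}$ if the new load is still at most $c_u$, and nothing otherwise.

Both rules are *monotone*: if we lower some demands or omit some packings, the remaining packings stay legal and earn at least as much.

**Competitive Ratio.** An offline policy knows $D=(D_v)$ and the sequence $\sigma$ of types. It packs items adaptively in any order and sees each demand after packing the item. Let $\mathrm{OPT}(\sigma,D)$ be the supremum of the expected rewards of such policies, and let $\mathrm{OPT}(D)=\mathbb E_\sigma \mathrm{OPT}(\sigma,D)$. An algorithm has ratio $\alpha$ if its expected reward is at least $\alpha\,\mathrm{OPT}(D)$ on every instance.

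We say that $\tilde D$ *dominates* $D$ if $\tilde S_v\ge S_v$ for all $v$. In that case a policy for $D$ can attach to each observed demand a value at least as large with law $\tilde D_v$. Monotonicity then gives
$$\mathrm{OPT}(\sigma,\tilde D)\le \mathrm{OPT}(\sigma,D).\tag{1}$$

Our formulation differs from the text of Li et al. in two respects. First, they describe an offline optimum that knows the realized demands, but their analysis compares with the LP in the means, which does not bound that optimum. With one bin of capacity 2 and one Bernoulli$(1/2)$ type of reward 1, the LP value is at most 4, whereas knowing the demands earns at least $T/2$. Their LP does bound our benchmark under the safe rule. Second, their model permits reuse of a bin after a failed allocation. Their algorithm obeys the safe rule, and we do not compete with policies that reuse such a bin.

We need one concentration bound, uniform in both the threshold and the sample size.

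**Lemma 2.1.** *Let $X_1,X_2,\dots$ be i.i.d. on $[0,1]$ with tail $S$, and let $S^{(i)}$ be the empirical tail of the first $i$. Let $\lambda\in(0,1/2]$, $L\ge1$, $N\ge 1$ and $\beta=12L/(\lambda N)$. With probability at least $1-2e^{-2L}/\lambda$,*
$$|S^{(i)}(x)-S(x)|\le\lambda S(x)+\beta\qquad\text{for all }i\ge N\text{ and }x\ge0.$$

*Proof.* Write $X_i=\min\{x\ge0:S(x)\le Q_i\}$ with independent uniform $Q_i$. Then $S^{(i)}(x)=F_i(S(x))$, where $F_i(q)$ is the fraction of $Q_1,\dots,Q_i$ below $q$.

For fixed $q$, the sequence $(F_i(q))_{i\ge N}$ is a reversed martingale. Moreover $\mathbb E\,e^{\theta N(F_N(q)-q)}\le e^{Nq\theta^2}$ for $|\theta|\le1$. Put $b=\beta/3$. Doob's inequality with $\theta=\pm\lambda/2$ gives
$$\Pr\Big[\sup_{i\ge N}|F_i(q)-q|>\lambda q+b\Big]\le 2e^{-N\lambda^2q/4-N\lambda b/2}.$$
At $q=lb$ the right side is $2e^{-\lambda Ll-2L}$, and its sum over $l\ge1$ is at most $2e^{-2L}/\lambda$. There is no error at $q\in\{0,1\}$. Since $F_i$ is monotone, the bounds at these points imply $|F_i(q)-q|\le\lambda q+3b$ for all $q$. ∎

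## 3 Rank simulation

This section describes a subroutine that runs a policy designed for an estimate $\tilde D$ on items whose demands follow $D$. Reporting the true demands to the policy could change its behavior arbitrarily. We instead report surrogates that are exactly i.i.d. from $\tilde D$ and, with high probability, at least the true demands.

Fix $\lambda\in(0,1/14]$ and $L\ge1$. For each type $v$ we are given $N_v$ *training* samples and $N_v$ *calibration* samples, all independent. Let $\hat S_v$ be the empirical tail of the training samples, and let $\beta_v=12L/(\lambda N_v)$. Define a finitely supported distribution $\tilde D_v$ on $[0,1]$ by
$$\tilde S_v(x)=\min\{1,\,(1+4\lambda)\hat S_v(x)+4\beta_v\}\qquad(0\le x<1).\tag{2}$$

Let $\pi$ be an online policy for $\tilde D$ that ignores the demands of rejected items. It may depend on the training samples but not on the calibration samples. For a fixed type $v$, let $X_1,\dots,X_{N_v}$ be the calibration samples, and let $X_{N_v+1},X_{N_v+2},\dots$ be the demands of the successive packed items of that type. A demand is independent of the decision to pack the item, so we may regard these as one infinite i.i.d. sequence.

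The procedure *rank simulation* packs whatever $\pi$ packs. On seeing $X_i$, it finds the position $\rho_i$ of $X_i$ among $X_1,\dots,X_i$ in decreasing order. Ties are broken by independent uniform marks attached to the samples. It draws $\zeta_i$ uniformly from $(0,1)$ and reports to $\pi$ the surrogate
$$Y_i=\min\{x\ge0:\tilde S_v(x)\le\omega_i\},\qquad \omega_i=\frac{\rho_i-\zeta_i}{i}.$$
If ever $Y_i<X_i$, it makes no further real packings. By monotonicity, all its packings are legal.

**Analysis.** We first check the surrogates, and then bound the cost of pessimism.

**Lemma 3.1.** *Given the training samples, the surrogates are independent, and those of type $v$ have law $\tilde D_v$. If the empirical tail of $X_1,\dots,X_i$ is at most $\tilde S_v$ on $[0,1)$, then $Y_i\ge X_i$.*

*Proof.* The vector $(\rho_1,\dots,\rho_i)$ encodes the relative order of the first $i$ samples bijectively, and that order is uniform. So the $\rho_i$ are independent and uniform on $\{1,\dots,i\}$, and the $\omega_i$ are i.i.d. uniform on $(0,1)$. Different types use independent data. Since $Y_i>x$ exactly when $\tilde S_v(x)>\omega_i$, the first claim follows.

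If $0\le x<X_i$, then at least $\rho_i$ of the first $i$ samples exceed $x$. Hence $\tilde S_v(x)\ge\rho_i/i>\omega_i$, so $Y_i>x$. This proves the second claim. ∎

The estimate (2) adds mass at demand 1, which can ruin a tight packing. The next lemma shows that the optimum is nevertheless stable, with a constant independent of the capacities.

**Lemma 3.2.** *Let $\gamma\in(0,1/2]$, and suppose that $\tilde S_v(x)\le(1+\gamma)S_v(x)+\gamma d_v$ for all $v$ and $x\in[0,1)$. Then $\mathrm{OPT}(\sigma,\tilde D)\ge(1-8\gamma)\mathrm{OPT}(\sigma,D)$ for every $\sigma$.*

*Proof.* We first build a coupling for each type. Let $X\sim D_v$, and let $C\in\{0,1\}$ satisfy $\Pr[C=1\mid X]=\gamma X$. Let $Y\sim\tilde D_v$, and let $\xi\in\{0,1\}$ be independent of $Y$ with mean $1-2\gamma$. For $x\in[0,1)$,
$$\Pr[\max\{X,C\}>x]=S_v(x)+\gamma\,\mathbb E[X\mathbf 1_{X\le x}]\ge(1-\gamma)S_v(x)+\gamma d_v\ge\Pr[\xi Y>x].$$
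So the pairs $(X,C)$ and $(\xi,Y)$ have a joint law under which $\xi Y\le\max\{X,C\}$.

Let $\pi$ be an offline policy for $D$. We imitate it when the real demands follow $\tilde D$. Suppose that $\pi$ packs an item into $u$, and let $\Delta$ be the real load of $u$ minus its load in the run of $\pi$. Draw $\xi$. If $\xi=1$ and $\Delta\le0$, pack the item and observe $Y$. Otherwise leave the item and draw $Y$ privately. In both cases draw $(X,C)$ from its conditional law given $(\xi,Y)$ and report $X$.

The run of $\pi$ then has its correct law. Given that run, the variables $C$ are independent, with means $\gamma X$.

Number the items that $\pi$ packs into $u$. If $\Delta\le0$, item $i$ changes $\Delta$ by $\xi_iY_i-X_i\le C_i(1-X_i)$. If $\Delta>0$, it changes $\Delta$ by $-X_i$. Hence $\Delta>0$ before item $j$ only if some $i<j$ satisfies
$$C_i=1\quad\text{and}\quad X_i+\dots+X_{j-1}<1.$$
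The indices satisfying the second condition have total $X_i$ less than 1. A union bound shows that, given the run of $\pi$ so far, $\Delta>0$ has probability at most $\gamma$.

If $\Delta\le0$, $\xi_j=1$ and $C_j=0$, then item $j$ really earns at least what it earns for $\pi$. These conditions fail with conditional probability at most $4\gamma$. So the imitation loses at most $4\gamma A$, where $A$ is the expected sum of $r_{uv}$ over all packings of $\pi$, successful or not.

It remains to show that $A\le2\,\mathrm{OPT}(\sigma,D)$. Packings made at load at most $c_u-1$ always succeed, so they contribute at most $\mathrm{OPT}(\sigma,D)$. The others are made at loads in $(c_u-1,c_u]$. Consider a policy for $D$ that makes only those packings and draws the other demands privately. Its real load is below $1\le c_u-1$ before each packing, so it earns all their rewards. Hence they too contribute at most $\mathrm{OPT}(\sigma,D)$. ∎

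**Theorem 3.3.** *Suppose that $N_vd_v\ge12L/\lambda^2$ for all $v$, and put $\delta=2me^{-2L}/\lambda$. With probability at least $1-\delta$ over the training samples, $\tilde D$ dominates $D$ and the following hold for every sequence $\sigma$.*

*(a) $\mathrm{OPT}(\sigma,\tilde D)\ge(1-56\lambda)\mathrm{OPT}(\sigma,D)$.*

*(b) For every policy $\pi$ as above, the expected reward of rank simulation on $\sigma$ is at least that of $\pi$ under $\tilde D$, minus $\sqrt{3\delta}\,\mathrm{OPT}(\sigma,D)$. The expectation includes the calibration samples.*

*Proof.* By Lemma 2.1, with probability at least $1-\delta$ every type has $|\hat S_v-S_v|\le\lambda S_v+\beta_v$. Note that $(1+\lambda)/(1-\lambda)\le1+4\lambda\le3$ and $\beta_v\le\lambda d_v$. Substituting into (2) gives, on $[0,1)$,
$$\min\{1,(1+\lambda)S_v+\beta_v\}\le\tilde S_v\le(1+7\lambda)S_v+7\lambda d_v.\tag{3}$$
Domination follows, and Lemma 3.2 with $\gamma=7\lambda$ gives (a).

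For (b), fix such training samples and $\sigma$. Let $R=\sum_tR_t$ be the reward of $\pi$ when it is run to the end on the surrogates, where $R_t$ is earned in period $t$. By Lemma 3.1, this run has the law of a run under $\tilde D$.

Let $\mathcal B$ be the event that the sequence $X_1,X_2,\dots$ of some type violates Lemma 2.1. Then $\Pr[\mathcal B]\le\delta$. Outside $\mathcal B$, inequality (3) and Lemma 3.1 show that every surrogate is at least its demand, so the real reward is at least $R$.

The event $\mathcal B$ may be correlated with $R$, so we bound a second moment, much as in Arlotto et al. [2014]. Write $\Theta=\mathrm{OPT}(\sigma,\tilde D)$. Any item fits in an empty bin, so $R_t\le\Theta$. Given the run through period $t$, the expected later reward is also at most $\Theta$, because the continuation of $\pi$ earns at least as much on empty bins. Therefore
$$\mathbb E R^2=\mathbb E\sum_tR_t^2+2\,\mathbb E\sum_tR_t\sum_{t'>t}R_{t'}\le3\Theta\,\mathbb ER\le3\Theta^2 .$$
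Cauchy–Schwarz and (1) give $\mathbb E[R\mathbf 1_{\mathcal B}]\le\sqrt{3\delta}\,\mathrm{OPT}(\sigma,D)$. ∎

**Corollary 3.4.** *Let the types follow any arrival process independent of the samples and the demand draws. Suppose that an algorithm has ratio $\alpha$ for all known, finitely supported demand distributions. Given $2N_v$ advance samples of each type, where $N_v\ge24\ln(2m/\lambda)/(\lambda^2d_v)$, its rank simulation has ratio at least $\alpha-58\lambda$.*

*Proof.* With known distributions, the demands of rejected items can be replaced by private draws. Take $L=2\ln(2m/\lambda)$, so that $\delta\le\lambda^3$ and $\sqrt{3\delta}\le\lambda$. Averaging Theorem 3.3 over $\sigma$ gives ratio at least $(1-\delta)(\alpha(1-56\lambda)-\lambda)\ge\alpha-58\lambda$. ∎

## 4 Main algorithm

We return to i.i.d. arrivals with no advance samples. Put
$$L=2\ln(2mM),\qquad\epsilon=\sqrt{(K+L)/M},\qquad W=3\epsilon^2T.$$
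We first prove the ratio $1-O(\epsilon)$, and may assume that $\epsilon$ is below a small absolute constant. We will use $e^{-L}\le1/M\le\epsilon^2$ and $\epsilon^2T\ge\epsilon^2M\ge L$.

The algorithm gives each bin an adaptive plan and schedules the arriving items so that almost all plans are carried out. We describe these two parts for a known, finitely supported $\tilde D$ that dominates $D$.

**Plans.** A *plan* for bin $u$ is a decision tree of depth at most $T$, possibly empty, whose packings are legal when the bin starts empty. Each node $s$ requests an item of type $v(s)$. The observed demand determines whether the plan stops or which child comes next.

Let $q(s)$ be the probability of reaching $s$, and let $g(s)$ be the expected reward at $s$ given that it is reached. Write $s'\preceq s$ if $s'$ is $s$ or an ancestor of $s$. The *length* of $s$ is
$$\ell(s)=\sum_{s'\preceq s}1/p_{v(s')}.$$
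A plan is *short* if all its nodes have length at most $W$. We solve the following finite LP over short plans $P$:
$$\begin{aligned}\max\quad&\sum_{u,P}z_{uP}\sum_{s\in P}q(s)g(s)\\
\text{s.t.}\quad&\sum_{u,P}z_{uP}\sum_{s\in P:\,v(s)=v}q(s)\le p_vT&&\forall v\in V,\\
&\sum_Pz_{uP}=1,\quad z_{uP}\ge0&&\forall u\in U.\end{aligned}\tag{4}$$
Let $\mathrm{LP}(\tilde D)$ be its value and $z$ an optimal solution.

**The scheduler.** Given $\tau\in[\epsilon/2,1/2]$, the scheduler handles $\lfloor\tau T\rfloor$ arrivals. Put
$$\lambda=14\epsilon/\sqrt\tau,\qquad I=\lceil(1+\lambda)\tau T\rceil.$$
For small $\epsilon$ we have $\lambda\le1/100$ and $\lambda\tau T\ge1$. Hence
$$\lfloor\tau T\rfloor\ge(1-\lambda)\tau T,\qquad I\le(1+2\lambda)\tau T,\qquad 2W/\lambda\le\lambda\tau T.\tag{5}$$

The scheduler simulates a continuous-time Markov chain. Each bin is either in one of $I$ *rest stages* or at a node of one of its plans. Let $n_v$ be the number of bins at nodes requesting type $v$. There are two kinds of moves.

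- A resting bin advances one stage at rate 1. On leaving stage $I$ it makes a *draw*. It tosses a coin with heads probability $\tau$. On heads it picks plan $P$ with probability $z_{uP}$, and on tails it picks the empty plan. It moves to the root, or to rest stage 1 if the plan is empty.
- A clock ticks at rate 1, and each tick consumes the next arrival. If its type is $v$ and $n_v>0$, one of the $n_v$ bins is chosen uniformly and *served*. That bin observes a demand from $\tilde D_v$ and follows its plan, returning to rest stage 1 if the plan stops.

Put $a(s)=1$ for a rest stage, and $a(s)=\tau z_{uP}q(s)$ for a node of plan $P$ of bin $u$. We discard nodes with $a(s)=0$. The state just before the first tick is drawn from the law
$$\mu\big((s_u)_{u\in U}\big)\ \propto\ \prod_{v\in V}n_v!\prod_{u\text{ not resting}}\frac{a(s_u)}{p_{v(s_u)}}.\tag{6}$$

A service is *counted* if it belongs to the plan chosen in the bin's first draw of the run. Only counted services pack the item. In every other service the item is rejected and the demand is drawn privately. The scheduler is thus a legal online policy for $\tilde D$.

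Algorithm 1 runs the scheduler in phases of doubling length, with a fresh estimate in each phase.

```
Algorithm 1: Plan, schedule and simulate
Input: Rewards, capacities, (p_v), T, M, and the online items
Parameters: J = ⌈log₂(1/ε)⌉, τ_j = 2^(−j), T_j = ⌊τ_j T⌋, λ_j = 14ε/√τ_j

1: independently give each bin label j with probability τ_j (1 ≤ j ≤ J),
   and no label with the remaining probability
2: for j = J, J−1, ..., 1 do
3:    reject items until period T_j has ended
4:    set N_v = ⌊p_v T_j / 4⌋; if some type v has arrived fewer than
      2N_v times, skip this phase
5:    split the first 2N_v demands of each type into training and
      calibration samples; form the estimate (2) with λ_j and L
6:    solve LP (4) for this estimate
7:    in periods T_j + 1, ..., 2T_j, apply rank simulation to the
      scheduler with τ = τ_j; let the coin of a bin's first draw
      show heads exactly when its label is j
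8: end for
```

The phases are disjoint because $2T_j\le T_{j-1}$. A bin receives items only in the phase named by its label, so it is empty when that phase starts. Within any one phase, the labels act as independent coins with the correct bias.

**Analysis.** We first show that short plans suffice.

**Lemma 4.1.** $\mathrm{LP}(\tilde D)\ge(1-\epsilon)\mathrm{OPT}(\tilde D)$.

*Proof.* Given prices $y_v\ge0$, call $\sum_sq(s)(g(s)-y_{v(s)})$ the net value of a plan. Let $h_u$ be the largest net value of a plan for $u$, and $h'_u$ the largest net value of a short plan. By LP duality we can choose the prices so that
$$\mathrm{LP}(\tilde D)=\sum_vy_vp_vT+\sum_uh'_u .$$

Consider an offline policy, and generate its demands from one independent sequence for each pair of a bin and a type. Fix $\sigma$, the policy's coins, and the sequences of all bins other than $u$. Its behavior at $u$ is then a plan. In expectation it packs at most $p_vT$ items of type $v$. Hence
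$$\mathrm{OPT}(\tilde D)\le\sum_vy_vp_vT+\sum_uh_u .$$
It now suffices to show that $h'_u\ge(1-\epsilon)h_u$.

Take a plan of net value $h_u$ and delete its nodes of length greater than $W$. By monotonicity, each deleted subtree has conditional net value at most $h_u$, since it could be run on an empty bin. So we need only show that a deleted node is reached with probability at most $\epsilon$.

The means satisfy $\tilde d_v\ge d_v\ge M/(p_vT)$, and $M/(p_vT)\le1$. If a deleted node is reached, the items packed before it therefore have total mean at least
$$MW/T-1=3(K+L)-1\ge2(K+L),$$
while their total demand is at most $K$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_i(\tilde d_{v_i}/2-Y_i)$ over the packed items is a supermartingale starting at 1. On this event it reaches $e^L$. The probability is thus at most $e^{-L}\le\epsilon$. ∎

The product form (6) lets us bound the delays however often a plan switches between types.

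**Lemma 4.2.** *The law $\mu$ is stationary. For each bin $u$ there is a number $\phi_u\ge1/((1+3\lambda)\tau T)$ such that, under $\mu$, the bin is served at node $s$ at rate $\phi_ua(s)$, and*
$$\mu(u\text{ is at }s)\le\frac{2\phi_ua(s)}{\lambda p_{v(s)}}.$$

*Proof.* Fix the states of all bins other than $u$. Let $n'_v$ be their counts, and let $w'$ be their weight, given by (6) with $u$ omitted.

If $u$ rests, the full weight is $w'$ and $u$ leaves its state at rate 1. If $u$ is at a node $s$ requesting $v$, the full weight is $w'a(s)(n'_v+1)/p_v$ and $u$ leaves at rate $p_v/(n'_v+1)$. In both cases weight times rate equals $w'a(s)$.

Now $a(s)$ is the expected number of visits to $s$ in one cycle of the bin, so $a$ is invariant for the bin's sequence of states. Hence the moves of each bin preserve $\mu$, and $\mu$ is stationary.

Let $Z$ and $Z'$ be the total weights with and without $u$, and put $\phi_u=Z'/Z$. The service rate at $s$ is then $\phi_ua(s)$. Each rest stage has probability $\phi_u$, and
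$$\mu(u\text{ is at }s)=\phi_ua(s)\,\frac{1+\mathbb E'n'_{v(s)}}{p_{v(s)}},\tag{7}$$
where $\mathbb E'$ uses the probabilities $w'/Z'$.

Fix $v$, and let $Z_i$ be the total weight of configurations of the other bins with $n'_v=i$. Let $\Omega_{u'}$ be the sum of $a(s)/p_v$ over the nodes of bin $u'$ that request $v$. The constraint in (4) gives $\sum_{u'}\Omega_{u'}\le\tau T$.

Split the weight of each configuration with $n'_v=i+1$ equally among its $i+1$ bins requesting $v$. The share of $u'$ is $a(s_{u'})/p_v$ times the weight of the configuration obtained by moving $u'$ to rest stage 1. The $I$ rest stages have equal weights, so
$$Z_{i+1}\le\sum_{u'}\Omega_{u'}\frac{Z_i}{I}\le\frac{Z_i}{1+\lambda}.$$
Multiplying by $i+1$ and summing gives $\mathbb E'n'_v\le(1+\mathbb E'n'_v)/(1+\lambda)$. Thus $1+\mathbb E'n'_v\le2/\lambda$, and (7) gives the claimed bound.

Finally, the plans are short, so the sum of $a(s)/p_{v(s)}$ over the nodes of $u$ is at most $\tau W$. Summing the probabilities of all states of $u$ and using (5) gives
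$$1\le\phi_u(I+2\tau W/\lambda)\le\phi_u(1+3\lambda)\tau T.\qquad∎$$

**Lemma 4.3.** *Under $\tilde D$, the scheduler earns at least $(1-6\lambda)\tau\,\mathrm{LP}(\tilde D)$ in expectation.*

*Proof.* Let $G$ be the generator of the rest moves and $H$ the transition matrix of a tick. Stationarity means $\mu(G+H-\mathrm{Id})=0$, so $\mu H(\mathrm{Id}-G)^{-1}=\mu$. The matrix $(\mathrm{Id}-G)^{-1}$ describes the rest moves between two ticks. Hence the state just before every tick has law $\mu$.

The expected number of services of $u$ at node $s$ is therefore $\lfloor\tau T\rfloor\phi_ua(s)$. Two kinds of services are not counted.

The first kind belongs to a plan already in progress at the start. From $s'\preceq s$, the plan goes on to $s$ with probability $a(s)/a(s')$. By Lemma 4.2 and (5), the expected number of these services is at most
$$\sum_{s'\preceq s}\mu(u\text{ is at }s')\frac{a(s)}{a(s')}\le\phi_ua(s)\frac{2\ell(s)}\lambda\le\lambda\tau T\phi_ua(s).$$

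The second kind belongs to the second or a later draw. After any draw, another one requires a complete rest during which fewer than $\lfloor\tau T\rfloor$ ticks occur. During a rest, each successive event among the bin's moves and the ticks is equally likely to be of either kind. By Hoeffding's inequality and (5), the conditional probability of another draw is at most
$$\Pr\big[\mathrm{Bin}(I+\lfloor\tau T\rfloor,\tfrac12)\ge I\big]\le e^{-\lambda^2\tau T/6}\le e^{-L}\le\epsilon.$$
So the expected number of later draws is at most $\epsilon/(1-\epsilon)\le\lambda$. Each leads to a service at $s$ with probability at most $a(s)$.

The expected number of counted services at $s$ is thus at least
$$\Big(\frac{1-2\lambda}{1+3\lambda}-\lambda\Big)a(s)\ge(1-6\lambda)a(s).$$
Each earns $g(s)$ in expectation, and the sum of $a(s)g(s)$ over all nodes of all bins is $\tau\,\mathrm{LP}(\tilde D)$. ∎

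**Lemma 4.4.** *Algorithm 1 has ratio $1-O(\epsilon)$.*

*Proof.* Fix a phase $j$, and write $\tau=\tau_j$ and $\lambda=\lambda_j$. We have
$$p_vT_j\ge\frac{p_v\tau T}{2}\ge\frac{\tau M}{2d_v}\ge\frac{L}{4\epsilon}.$$
By a Chernoff bound, the phase is skipped with probability at most $me^{-L/(32\epsilon)}\le\epsilon$. Also $N_v\ge p_vT_j/8$, so
$$N_vd_v\ge\tau M/16\ge12L/\lambda^2 .$$

Condition on the first $T_j$ types and suppose that the phase is not skipped. All demands are observed whatever the algorithm does. So the samples are independent draws from the $D_v$, and they are independent of the labels and of the arrivals in the phase.

Theorem 3.3 applies with $\delta=2me^{-2L}/\lambda\le\epsilon^4$. In particular $\sqrt{3\delta}\le\lambda\tau$. Condition on training samples for which its conclusions hold. By Lemma 4.3, Lemma 4.1 and Theorem 3.3(a), the scheduler earns at least
$$(1-6\lambda)(1-\epsilon)(1-56\lambda)\,\tau\,\mathrm{OPT}(D)$$
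under $\tilde D$. The offline optimum for the arrivals of the phase has expectation at most $\mathrm{OPT}(D)$. So by Theorem 3.3(b), rank simulation loses at most $\lambda\tau\,\mathrm{OPT}(D)$ more.

Rewards are nonnegative, and the excluded events have probability $O(\epsilon)=O(\lambda)$. Hence phase $j$ earns at least $(1-O(\lambda_j))\tau_j\mathrm{OPT}(D)$ in expectation. The lemma follows from
$$\sum_{j=1}^J\tau_j\ge1-\epsilon,\qquad\sum_{j=1}^J\lambda_j\tau_j=14\epsilon\sum_{j=1}^J2^{-j/2}=O(\epsilon).\qquad∎$$

It remains to handle large capacities. We do so by cutting large bins into pieces.

**Lemma 4.5.** *Let $b\ge5$. Replace every bin of capacity $c>2b$ by $h=\lfloor c/b\rfloor$ bins of capacity $c/h-1\in[2,2b]$, with the same rewards. Every policy for the new instance can be run on the original one without loss. The new offline optimum is at least $(1-5/b)\mathrm{OPT}(D)$.*

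*Proof.* Under either rule, a piece accepts an item only at load at most $c/h-1$, so its load never exceeds $c/h$. The original bin therefore has load at most $c-1$ before each packing. This proves the first claim.

For the second, imitate an offline policy $\pi$ for the original instance. For each replaced bin, draw $\theta$ uniformly from $[0,c-2h-1]$. Skip the items that $\pi$ packs when its load in that bin lies in $[\theta,\theta+2h+1)$, and draw their demands privately.

Before this window, the total real load of the pieces is less than $\theta$. After it, more than $2h$ units of demand have been skipped. So whenever an item is not skipped, the total real load is at most $c-2h$. Some piece then has load at most $c/h-2$ and can take the item safely.

The run of $\pi$ is independent of $\theta$. Since $2h+1\le5c/(2b)\le c/2$, each item is skipped with conditional probability at most $(2h+1)/(c-2h-1)\le5/b$. ∎

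**Theorem 4.6.** *There is an absolute constant $C_0$ with the following property. Suppose that arrivals are i.i.d. from a known distribution, demands lie in $[0,1]$ and are shown after every decision, and capacities lie in $[2,K]$. Suppose that a number $M$ with $1\le M\le\min_vp_vTd_v$ is known. Under either the safe or the risky rule, there is an online algorithm that does not know $D$ and has expected reward at least*
$$\left(1-C_0\sqrt{\frac{\ln(2mM)+\min\{K,M^{1/3}\}}{M}}\right)\mathrm{OPT}(D).$$

*Proof.* We may assume $M\ge125$. If $K\le2M^{1/3}$, apply Lemma 4.4. Otherwise apply Lemma 4.5 with $b=M^{1/3}$ and run Algorithm 1 on the new instance. The loss is $5/b+O(\sqrt{(2b+L)/M})$, and $1/b=\sqrt{b/M}$. ∎

In the notation of Li et al., with bounded capacities and $\underline d$ bounded away from zero, the ratio is $1-O(\sqrt{\ln(2mN)/N})$ for arbitrary demand distributions on $[0,1]$.

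## 5 Lower bound

We now show that both the square root and the factor $\ln m$ are needed.

**Theorem 5.1.** *There are absolute constants $c_0,M_0>0$ with the following property. Let $k\ge2$, $m\ge2$ and $M\ge\max\{2k+2,\ln m,M_0\}$ be integers. Under either rule, every algorithm has ratio at most $1-c_0\sqrt{\ln m/M}$ on some instance with one bin of capacity $k$, $m$ Bernoulli types, and $\min_vp_vTd_v=M$. This holds even against the best online policy that knows $D$.*

*Proof.* Let the types be equally likely, let all rewards be 1, and let $T=4mM$. Put $\gamma=c_1\sqrt{\ln m/M}$, where $c_1\le1/10$ is chosen below. In instance $i$, type $i$ has mean $1/4$ and every other type has mean $(1+\gamma)/4$. In an auxiliary instance $0$, all types have mean $(1+\gamma)/4$.

Let $e_0=0$ under the safe rule and $e_0=1$ under the risky rule. The bin is open until $k'=k+e_0$ unit demands have been packed. Let $n$ be the number of packed items and $n_i$ the number of type $i$. In every instance, $n$ is stochastically dominated by a sum of $k'$ independent geometric variables of mean 4. So $\mathbb En\le4k'$ and $\mathbb En^2\le32k'^2$.

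*The algorithm cannot concentrate on the best type.* Choose $i$ with $\mathbb E_0n_i\le4k'/m$. We claim that $\mathbb E_in_i\le3k'$. The Kullback–Leibler divergence between the laws of all observations in instances $i$ and $0$ is
$$4M\,\mathrm{kl}\big(\tfrac14,\tfrac{1+\gamma}4\big)\le2M\gamma^2=2c_1^2\ln m .$$

Suppose first that $m$ is at least a large absolute constant $m_0$. Since $\Pr_0[n_i\ge k']\le4/m$, data processing gives
$$\Pr_i[n_i\ge k']\le\frac{0.02\ln m+\ln2}{\ln(m/4)}\le\frac1{32}.$$
Cauchy–Schwarz then gives $\mathbb E_in_i\le2k'$.

For $m<m_0$, choose $c_1$ so small that Pinsker's inequality bounds the total variation distance by $1/32$. Couple the two runs to agree except with this probability. Cauchy–Schwarz gives $\mathbb E_in_i\le\mathbb E_0n_i+k'\le3k'$. This proves the claim.

*Packing other types is costly.* Work in instance $i$ and put $\Lambda=4k'-e_0\ge7k'/2$. Define $\Phi=4(k'-\text{load})-e_0$ while the bin is open, and $\Phi=0$ afterwards. Then $0\le\Phi\le\Lambda$, and at the end of the run
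$$\text{reward}+\Phi=\Lambda+n-4\cdot\text{load}.$$
Taking expectations gives
$$\mathrm{ALG}=\Lambda-\gamma\,\mathbb E_i[n-n_i]-\mathbb E_i\Phi .\tag{8}$$
The claim also gives $\mathrm{ALG}\le\mathbb E_in\le6\Lambda/7+\mathbb E_i[n-n_i]$. Adding $\gamma$ times this inequality to (8) yields $(1+\gamma)\mathrm{ALG}\le(1+6\gamma/7)\Lambda$. So $\mathrm{ALG}\le(1-\gamma/14)\Lambda$.

Now consider the online policy that packs exactly the items of type $i$ while the bin is open. The number of unit demands of type $i$ is binomial with mean $M\ge2k'$. So the bin ends open with probability at most $e^{-M/8}$, which is at most $\gamma/28$ if $M_0$ is large. By (8), this policy earns at least $(1-\gamma/28)\Lambda$. The ratio is therefore at most $1-\gamma/28$. ∎

## 6 Conclusions

Under known i.i.d. arrivals with frequent types, an algorithm that learns the demands can approach the adaptive offline optimum at every capacity of at least 2. This holds for all demand distributions on $[0,1]$, under either the safe or the risky rule. For bounded capacities and $M$ as in Theorem 5.1, the worst-case loss lies between constant multiples of $\sqrt{\ln m/M}$ and $\sqrt{\ln(2mM)/M}$.

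Two questions remain open. For large capacities our bound contains a term of up to $M^{-1/3}$, which we have not shown to be necessary. Also, LP (4) ranges over adaptive single-bin policies, and we do not give a polynomial-time implementation of Algorithm 1.
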